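# The exact error of the Gaussian approximation of wavelet density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ be the linear wavelet estimator of a density on $\mathbb R^d$, built from $n$ observations and a compactly supported $C^1$ scaling function at level $j$, and let $h=2^{-dj}$. We work on a hypercube near which the density is continuous and positive. We ask how close $\hat f_n$ can be brought, uniformly and in probability, to the Gaussian process with the same mean and covariance. If $nh^2\to\infty$, the two can be made equal with probability tending to one. If $h\le n^{-1/2-\epsilon}$ and $nh/\log n\to\infty$, the least possible error is asymptotic to $\gamma\log(1/(nh^2))/(nh)$, where $\gamma$ is given by a variational formula that involves only the wavelet. We also find the best constant when one Brownian bridge has to serve many levels at once. If $nh/\log n\to c\in(0,\infty)$, the least error tends to a positive constant, given by Hausdorff distances between the limit sets of the standard and nonstandard functional laws of the logarithm.

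## 1 Introduction and statement of the results

The uniform deviations of wavelet density estimators, and the confidence bands built on them, are usually studied by replacing the estimator with a Gaussian process. This paper determines the price of that replacement, in every dimension.

### 1.1 The estimator and its Gaussian counterpart

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$, and let $H$ be a compact hypercube with nonempty interior. Let $\phi$ be a real, compactly supported, orthonormal scaling function. Thus $\phi$ is a finite combination of the $\phi(2\cdot-k)$, and $\sum_k\phi(\cdot-k)=1$. We assume throughout that

$$f\text{ is continuous and positive on an open set }O\supset H,\tag{1.1}$$

$$\phi\text{ is of class }C^1,\quad\text{or}\quad\phi=1_{[0,1)^d}.\tag{1.2}$$

Tensor products of Daubechies scaling functions of order at least three satisfy (1.2). Put $h_j=2^{-dj}$ and

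$$K(x,y)=\sum_{k\in\mathbb Z^d}\phi(x-k)\phi(y-k),\qquad K_{j,x}(y)=K(2^jx,2^jy),\qquad \hat f_{n,j}(x)=\frac1{nh_j}\sum_{i=1}^nK_{j,x}(X_i).$$

Let $B$ be an $f$-Brownian bridge, that is, a centred linear Gaussian process with covariance $\int gg'f-\int gf\int g'f$. The Gaussian process with the mean and covariance of $\hat f_{n,j}$ is

$$G_{n,j}(x)=\mathbb E\hat f_{n,j}(x)+\frac{B(K_{j,x})}{\sqrt n\,h_j}.$$

A *coupling* is a joint realisation of the sample and of $B$, and may depend on $n$. Its normalised error at level $j$ is

$$\Delta_{n,j}=nh_j\sup_{x\in H}|\hat f_{n,j}(x)-G_{n,j}(x)|.$$

Fix a level $j_0$ and a box $U$, made of dyadic cubes of level $j_0$, such that $\overline U\subset O$ and the interior of $U$ contains $H$ and the supports of all $K_{j,x}$ with $j\ge j_0$, $x\in H$. We consider levels $j_n\ge j_0$ and write $h=h_{j_n}$.

When $d=1$, the theorem of Komlós, Major and Tusnády (1975) gives a coupling with $\Delta_{n,j}=O_P(\log n)$. The extreme value theorems for density estimators of Giné and Nickl (2010) and Bull (2013) rest on it. Varron (2012) pointed out that arguments based on this approximation are confined to $d=1$. By another route he obtained a law of the logarithm in all dimensions when $nh/\log n\to\infty$ (see also Giné and Nickl (2009)). He also showed that Poisson behaviour takes over, and destroys uniform consistency, when $nh$ is of order $\log n$.

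For $d\ge2$, the couplings of Rio (1994) and, for Lipschitz kernels, of Cattaneo and Yu (2025) give normalised errors of order $(nh)^{(d-1)/(2d)}$ and $(nh)^{(d-2)/(2d)}$, up to logarithms. For a Poisson sample and a single wavelet level, the order $\log n$ can be reached by applying the finite dimensional bound of Zaitsev (1987) cube by cube. Chernozhukov, Chetverikov and Kato (2014) couple the suprema and not the processes. These results are all upper bounds, and none identifies the least possible error.

### 1.2 The three regimes

At moderate resolution the approximation costs nothing.

**Theorem 1.** *Assume (1.1), that $\phi$ is $C^1$, and that $nh^2\to\infty$. There are couplings for which*

$$\mathbb P\big(\hat f_{n,j}=G_{n,j}\text{ on }H\text{ for all }j_0\le j\le j_n\big)\to1 .$$

For histograms smoothed by uniform noise, closeness in total variation is familiar from the comparison of experiments; see Carter (2002) and Brown *et al.* (2004). For a $C^1$ wavelet we shall place that noise where the estimator cannot see it.

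At finer levels an error is unavoidable. For $D\in\{0,1,\dots,\infty\}$, let $\mathcal K_D$ be the set of finite sums $\sum a_iK_{j_i,x_i}$ with $\sum|a_i|\le1$, $x_i\in\mathbb R^d$ and integers $0\le j_i\le D$. Define

$$\gamma_D=\frac13\sup_{g\in\mathcal K_D\setminus\{0\}}\frac{\int g^3}{\int g^2},\qquad \ell_{n,j}=\max\Big(0,\ \log\frac1{nh_j^2}\Big).$$

Since $|K|\le\sup_xK(x,x)$, we have $\gamma_0\le\gamma_D\le\frac13\sup_xK(x,x)$. For the Haar function every $\gamma_D$ equals $1/3$. Moreover $\gamma_0>0$. Indeed $g=\sum_{|k|\le R}\phi(\cdot-k)$ has $\int g^3>0$ for large $R$, and $g=\int K_{0,x}\,g(x)dx$ is a multiple of a limit of elements of $\mathcal K_0$.

**Theorem 2.** *Assume (1.1), (1.2) and $nh/\log n\to\infty$. Fix $D\in\{0,1,\dots,\infty\}$ and let $J_n=\{j\ge j_0:\ j_n-D\le j\le j_n\}$.*

*(i) There are couplings such that, for every $\epsilon>0$,*

$$\mathbb P\big(\Delta_{n,j}\le\gamma_D\,\ell_{n,j}+\epsilon\log n\ \text{ for all }j\in J_n\big)\to1 .$$

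*(ii) If $nh^2\to0$, then for all couplings and every $\epsilon>0$,*

$$\mathbb P\Big(\max_{j\in J_n}\Delta_{n,j}\ge(\gamma_D-\epsilon)\,\ell_{n,j_n}\Big)\to1 .$$

For example, suppose in addition that $h=n^{-\beta+o(1)}$ with $1/2<\beta\le1$. Taking $D=0$, an optimal coupling has

$$\sup_H|\hat f_{n,j_n}-G_{n,j_n}|=\big((2\beta-1)\gamma_0+o_P(1)\big)\frac{\log n}{nh},$$

and the constant does not depend on $f$. Taking $D=\infty$ gives a Komlós–Major–Tusnády theorem for wavelet projections, with one bridge for all levels from $j_0$ to $j_n$ and with the best constant. Part (ii) also shows that the conclusion of Theorem 1 fails when $nh^2\to0$.

We turn to the Erdős–Rényi regime. Let $\psi(p)=p\log p-p+1$ for $p\ge0$. For $v,a>0$ consider the following sets of functions on $\mathbb R^d$:

$$\Gamma_{v,a}=\Big\{v(p-1):\ p\ge0,\ v\!\int\psi(p)\le a\Big\},\qquad \mathcal S_{v,a}=\Big\{y:\ \int y^2\le 2va\Big\}.$$

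Up to normalisation, these are the whole-space versions of the nonstandard and Strassen limit sets of Deheuvels and Mason (1992), which drive the two theorems of Varron (2012). Write $Py(x)=\int K(x,t)y(t)dt$, let $d_\infty$ be the Hausdorff distance for the supremum norm, and set

$$\Theta(v)=\sup_{0<a\le1}d_\infty(P\Gamma_{v,a},P\mathcal S_{v,a}).$$

A dual formula is given in (4.1).

**Theorem 3.** *Assume (1.1) and (1.2). Let $n\to\infty$ along a sequence on which $nh/\log n\to c\in(0,\infty)$, and put $\theta=\sup_{x\in H}\Theta(cf(x))$. Then $0<\theta<\infty$, and all couplings satisfy $\Delta_{n,j_n}\ge(\theta-o_P(1))\log n$. There are couplings for which $\Delta_{n,j_n}/\log n\to\theta$ in probability.*

**Remark.** Theorem 3 is stated along a sequence because $j_n$ is an integer, so that $nh/\log n$ cannot have a finite positive limit along all $n$. All our statements are in probability. In the narrow zone where $nh^2$ is bounded but equals $n^{-o(1)}$, Theorem 2 gives an error $o_P(\log n)$ and does not determine its exact order.

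The main work lies in the upper bounds. For Theorem 2 we first run a vector dyadic scheme, in the tradition of Komlós, Major and Tusnády (1975) and Einmahl (1989), on a discontinuous multiresolution of the kind used by Alpert (1993). Its error is, to first order, an explicit quadratic function of the Gaussian noise. We then reduce that error by local rotations of the noise, which are supplied by the Hahn–Banach theorem. Fluctuations too rare to be detected in total variation are treated separately, and this is why $\log(1/(nh^2))$ appears in place of $\log(1/h)$. The lower bounds compare large deviations, an idea that goes back to Bártfai (1966) and Erdős and Rényi (1970).

## 2 Proof of Theorem 1

Throughout, $N=\log n$, and "w.h.p." means with probability tending to one. The letters $C$ and $\kappa$ denote large and small positive constants. They do not depend on $n$, nor on any parameter $\epsilon$ unless this is indicated. We begin with two lemmas that are also used later.

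Let $\Pi$ be a Poisson process of intensity $nf$, and put $S(g)=\int g\,d\Pi-n\int gf$. Let $W$ be a white noise with covariance $n\int gg'f$.

**Lemma 2.1.** *(a) Restricted to $U$, the laws of the sample and of $\sqrt nB$ have densities bounded by $C$ with respect to those of $\Pi$ and $W$.*

*(b) Suppose that $(\Pi,W)$ is coupled so that $S(1_U)-W(1_U)=o_P(\sqrt n)$. Then the sample and $\sqrt nB$ can be coupled so that they have w.h.p. every property of the restrictions to $U$ that $(\Pi,W)$ has w.h.p.*

*Proof.* Let $p=\int_Uf$, which is less than $1$. The two densities are $r_n(\Pi(U))$ and $r(W(1_U)/\sqrt n)$, where

$$r_n(k)=\frac{\mathbb P(\mathrm{Poi}(n-np)=n-k)}{\mathbb P(\mathrm{Poi}(n)=n)},\qquad r(s)=\frac{e^{-s^2/(2-2p)}}{\sqrt{1-p}}.$$

By the local limit theorem, $r_n(k)-r((k-np)/\sqrt n)\to0$ uniformly in $k$. This gives (a). For (b), weight the joint law by the smaller of the two densities. The resulting measure has mass $1-o(1)$, is at most $C$ times the original law, and has marginals dominated by the required ones. Complete it to a coupling in any way. $\square$

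Let $E$ be the span of the restrictions of the $\phi(\cdot-k)$ to $[0,1)^d$. It is finite dimensional and contains the constants. For a dyadic cube $Q$, let $E_Q$ be the rescaled copy of $E$ on $Q$, extended by zero. Let $E_Q^+$ be the sum of the $E_{Q'}$ over the $2^d$ children $Q'$ of $Q$. The refinement equation gives

$$E_Q\subset E_Q^+,\qquad K_{j,x}\in\bigoplus_{Q\text{ of level }j}E_Q.\tag{2.1}$$

Let $F$ be $E$ or $E^+=E^+_{[0,1)^d}$, and let $m=\dim F$. The *cells* of $F$ are the unit cube in the first case and its children in the second. Let $w$ be a function on the unit cube with $\kappa\le w\le C$, and identify $F$ with its dual through $L^2(w)$.

A compensated Poisson process of intensity $\lambda w$ defines a random element $\xi$ of $F$. It lies in a coset of the group $\mathbb G$ of functionals that give integer mass to each cell. We normalise Haar measure on $\mathbb G$ to agree with Lebesgue measure at large scales. Let $I$ be the Legendre transform on $F$ of $\Lambda(g)=\int(e^g-1-g)w$. Near $0$ it is analytic, with bounds uniform in $w$, and

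$$I(x)=\tfrac12|x|^2-\tfrac16\int x^3w+O(|x|^4).\tag{2.2}$$

**Lemma 2.2.** *For large $\lambda$, after removing a measure of mass at most $e^{-\kappa\lambda}$, the law of $\xi$ has a density on its coset. Uniformly in $w$ and in $|x|\le\kappa\lambda$, this density equals*

$$(2\pi\lambda)^{-m/2}e^{-\lambda I(x/\lambda)}\big(1+O(\lambda^{-1/2}+|x|/\lambda)\big).$$

*Proof.* With $k=\lfloor\lambda\rfloor$, the uncompensated functional has law $\mu^{*k}$, where $\mu$ corresponds to the intensity $\lambda w/k$.

The functionals $g\mapsto\partial_ig(y)$, with $y$ interior to a cell, span the annihilator of the cellwise constants. Hence, for some $r$, the map $(y_1,\dots,y_r)\mapsto\sum\delta_{y_i}$ is at some point a submersion into a component of $\mathbb G$. It remains so when a further point is added in any cell. It follows that $\mu\ge\kappa\rho$ for a fixed smooth, compactly supported probability density $\rho$ on $\mathbb G$ that charges all these components. Its Fourier transform is integrable and has modulus less than $1$ at every nontrivial character.

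We keep the measure $\mu^{*k}-(\mu-\kappa\rho)^{*k}$, and tilt it by $g=\nabla I(x/\lambda)$, with the normalisation that makes the tilt of $\mu$ a probability. Its Fourier transform becomes $a^k-b^k$, where $a$ is the transform of the tilt of $\mu$. With $\rho_g$ the tilt of $\rho$, and uniformly for bounded $g$,

$$|b|\le1-\kappa,\qquad |a|\le1-\kappa(1-|\hat\rho_g|),\qquad |a-b|\le|\hat\rho_g|.$$

Outside a small fixed neighbourhood of the origin we get $|a^k-b^k|\le ke^{-\kappa k}|\hat\rho_g|$, whose integral is exponentially small. Inside that neighbourhood $b^k$ is exponentially small. A third order expansion of $\log a$ in the inversion formula then shows that the tilted density at $x$ is

$$(2\pi\lambda)^{-m/2}\det(\nabla^2\Lambda(g))^{-1/2}\big(1+O(\lambda^{-1/2})\big).$$

Finally $\nabla^2\Lambda(g)=\mathrm{Id}+O(|x|/\lambda)$, and undoing the tilt gives the factor $e^{-\lambda I(x/\lambda)}$. $\square$

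We now prove Theorem 1. By increasing $j_n$ we may assume that $j_n\to\infty$. Put $\lambda=nh$. List the cubes of level $j_n$ in $U$ as $Q_1,\dots,Q_M$, so that consecutive cubes touch and $Q_M$ touches $\partial U$. Choose $y_i\in\overline{Q_i}\cap\overline{Q_{i+1}}$ for $i<M$, and $y_M\in\overline{Q_M}\cap\partial U$.

Let $t_1,\dots,t_M$ be independent uniform variables on $[0,1)$, independent of $\Pi$. For $g\in E_{Q_i}$, extended continuously to $\overline{Q_i}$, set

$$S'(g)=S(g)+t_ig(y_i)-t_{i-1}g(y_{i-1}),$$

omitting the last term when $i=1$. Extend $S'$ linearly. On continuous functions that vanish on $\partial U$ the added terms cancel. Hence $S'(K_{j,x})=S(K_{j,x})$ for $j_0\le j\le j_n$ and $x\in H$. Also $|S'(1_U)-S(1_U)|\le1$.

Condition on all variables with index less than $i$, and rescale $Q_i$ to the unit cube. The term $t_i\delta_{y_i}$ spreads Haar measure on the coset into Lebesgue measure. By Lemma 2.2 and (2.2), after removal of an exponentially small mass, $\lambda^{-1/2}S'|_{E_{Q_i}}$ has on $\{|u|\le\lambda^{1/7}\}$ a density equal to the standard Gaussian density times $1+O((1+|u|^3)\lambda^{-1/2})$. By Bernstein's inequality, the mass outside this set is $O(1/\lambda)$. So the Hellinger affinity of the conditional law with the Gaussian law is at least $1-C/\lambda$.

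By concavity of the affinity, this remains true if we condition only on the preceding components of $S'$. The affinity between $S'$ and $W$ on $\bigoplus E_{Q_i}$ is therefore at least $(1-C/\lambda)^M$. This tends to $1$, since $M/\lambda\le C/(nh^2)$. A maximal coupling and Lemma 2.1(b) finish the proof. $\square$

## 3 Proof of Theorem 2

### 3.1 The lower bound

Write $\overline\Phi$ for the standard normal tail. We use Cramér's theorem in its cumulant form.

**Fact 1** (see Saulis and Statulevičius (1991), Chapter 2). *Let $\xi$ be a compensated Poisson integral of a function bounded by a fixed constant, with variance $\sigma^2\to\infty$ and third cumulant $k_3$. Uniformly for $1\le s=o(\sigma)$,*

$$\mathbb P(\xi>\sigma s)=\overline\Phi(s)\exp\Big(\frac{k_3s^3}{6\sigma^3}+O\Big(\frac{s^4}{\sigma^2}+\frac s\sigma\Big)\Big).$$

Take $g\in\mathcal K_{D'}$, with $D'\le D$ finite, such that $\varrho=\int g^3/\int g^2>0$. Choose $M\asymp1/h$ functions $g_k=g(2^{j_n-D'}\cdot-k)$ with disjoint supports, each an absolutely convex combination of kernels $K_{j,x}$ with $j\in J_n$, $x\in H$. The $S(g_k)$ are independent, with variances $\sigma_k^2\asymp\lambda:=nh$. The ratio of their third to their second cumulant tends to $\varrho$, uniformly in $k$.

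Fix $a\in(0,1)$, and put $\ell=\ell_{n,j_n}$, $t=\sqrt{2a\ell}$ and $r=a\varrho t^2/6$. Then $t\to\infty$ and $t=o(\sqrt\lambda)$. By Fact 1, for large $n$,

$$\frac{\mathbb P(S(g_k)>\sigma_kt+r)}{\overline\Phi(t)}=\exp\Big((1-a+o(1))\frac{\varrho t^3}{6\sigma_k}\Big)\ge1+2\lambda^{-1/2}.$$

Let $\nu=M\overline\Phi(t)$. Then $\nu/\lambda\asymp e^{(1-a)\ell}/t\to\infty$. By Chebyshev's inequality, w.h.p.,

$$\#\{k:W(g_k)>\sigma_kt\}<\nu(1+\lambda^{-1/2})<\#\{k:S(g_k)>\sigma_kt+r\}.$$

Each of these two inequalities concerns one marginal only. By Lemma 2.1(a), they also hold w.h.p. for the bridge and the sample, under any coupling. The two processes then differ by more than $r=a^2\varrho\ell/3$ at some $g_k$, so $\max_{J_n}\Delta_{n,j}>r$. Letting $a\uparrow1$ and optimising over $g$ proves (ii).

### 3.2 A first coupling and its error

Let $\mathcal E$ be the sum of the $E_Q$ over the cubes $Q\subset U$ of level $j_n$, with the inner product of $L^2(f)$. By (2.1), it is an orthogonal sum of spaces $F_\alpha$ of bounded dimension, indexed by *nodes* $\alpha$:

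- for each cube $Q_\alpha\subset U$ with level in $[j_0,j_n)$, a node with $F_\alpha=E^+_{Q_\alpha}\ominus E_{Q_\alpha}$;
- for each cube $Q_\alpha\subset U$ of level $j_0$, an additional root node with $F_\alpha=E_{Q_\alpha}$.

There are at most $Cn$ nodes. Let $\pi_\alpha$ be the projection on $F_\alpha$, and write

$$z_\alpha=\pi_\alpha z,\qquad |z|_\infty=\max_\alpha|z_\alpha|,\qquad |v|_*=\max_\alpha|Q_\alpha|^{1/2}|v_\alpha|.$$

Let $u_\alpha$ be the projection of $z$ on $E_{Q_\alpha}$, with $u_\alpha=0$ at a root. Define a quadratic map $q:\mathcal E\to\mathcal E$ by

$$q(z)_\alpha=\pi_\alpha\big(\tfrac12u_\alpha^2+\tfrac12u_\alpha z_\alpha+\tfrac16z_\alpha^2\big).$$

It satisfies

$$\langle q(z)_\alpha,z_\alpha\rangle=\tfrac16\int\big((u_\alpha+z_\alpha)^3-u_\alpha^3\big)f.\tag{3.1}$$

Join two nodes when their cubes touch and their levels differ by at most one. This graph has bounded degree, and distances and balls below refer to it. For $x\in H$, let $\alpha(j,x)$ be a node of level $\max(j-1,j_0)$ whose cube contains $x$.

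Elements of $E_Q^+$ satisfy $\sup|g|\le C|Q|^{-1/2}|g|$. Hence an ancestor $\beta$ lying $k$ levels above $\alpha$ contributes at most $C2^{-dk/2}|z_\beta|$ to $|u_\alpha|$. Write $q(\cdot,\cdot)$ for the symmetric bilinear map associated with $q$, and put $m_\alpha(z)=\max_\beta e^{-\kappa\,\mathrm{dist}(\alpha,\beta)}|z_\beta|$. We obtain

$$|Q_\alpha|^{1/2}|q(z,z')_\alpha|\le C\,m_\alpha(z)\,m_\alpha(z').\tag{3.2}$$

Also, $K_{j,x}$ has $L^1$ norm at most $Ch_j$, is orthogonal to the non-root nodes of level at least $j$, and meets boundedly many cubes at each level up to $j$. Therefore

$$|\langle K_{j,x},v\rangle|\le C\max_\beta e^{-\kappa\,\mathrm{dist}(\alpha(j,x),\beta)}|Q_\beta|^{1/2}|v_\beta|\le C|v|_*.\tag{3.3}$$

Represent $S$ and $W$ on $\mathcal E$ as $\sqrt n\langle s,\cdot\rangle$ and $\sqrt n\langle z,\cdot\rangle$. Then $z$ is a standard Gaussian vector.

**Proposition 3.1.** *There is a coupling with $|\sqrt n(s-z)-q(z)|_*=o_P(N)$.*

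We need a simple lemma, in which $\mathcal N$ denotes a standard Gaussian law.

**Lemma 3.2.** *If $e^{-\eta}\le d\mu/d\mathcal N\le e^\eta$ with $\eta\le1$, then $\mu$ and $\mathcal N$ can be coupled within distance $C\eta$.*

*Proof.* By Strassen (1965), it suffices to show that $\mu(A)+\mathcal N(A')\le1$ whenever $\mathrm{dist}(A,A')\ge r:=C\eta$. Write $\mathcal N(A)=\overline\Phi(a)$ and $\mathcal N(A')=\overline\Phi(a')$. The Gaussian isoperimetric inequality gives $a+a'\ge r$. By log-concavity, for $t\ge r/2$ and $C$ large,

$$\overline\Phi(t-r)/\overline\Phi(t)\ge\overline\Phi(-r/2)/\overline\Phi(r/2)\ge e^\eta.$$

If $a\ge r/2$, then $\mu(A)\le\overline\Phi(a-r)\le1-\mathcal N(A')$. Otherwise $a'\ge r/2$, and $\mu(A^c)\ge e^{-\eta}\overline\Phi(a'-r)\ge\mathcal N(A')$. $\square$

*Proof of Proposition 3.1.* Fix a non-root node $\alpha$, put $\lambda=n|Q_\alpha|\gg N$, and rescale $Q_\alpha$ to the unit cube. Let $\xi\in E^+$ be as in Lemma 2.2. Write $\xi/\lambda=a+b$, with $a\in E$ and $b\in F=E^+\ominus E$, and let $\pi$ be the projection on $F$. The vector $s_\alpha$ corresponds isometrically to $\sqrt\lambda\,b$.

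Given $a$, the vector $\lambda b$ lies in a coset of $\mathbb G\cap F$. This subgroup is cocompact in $F$, because the only cellwise constant functions in $E$ are the constants. Add to $\lambda b$ an independent uniform point of a bounded fundamental domain. The formula of Lemma 2.2 remains valid, now with Lebesgue measure in the variable $b$.

For small $a$, let $b_*(a)$ minimise $I(a+\cdot)$ on $F$. Put

$$A(a,b)=2\int_0^1(1-t)\,\nabla_b^2I\big(a+b_*+t(b-b_*)\big)dt,\qquad \Psi_a(b)=A(a,b)^{1/2}(b-b_*).$$

Then $I(a+b)=I(a+b_*)+\frac12|\Psi_a(b)|^2$. By (2.2), $b_*=\pi(a^2)/2+O(|a|^3)$, and to first order $A(a,b)$ is the map $g\mapsto g-\pi((a+b/3)g)$. So $\Psi_a$ is a diffeomorphism near $0$, with Jacobian $1+O(|a|+|b|)$, and

$$\Psi_a(b)=b-\pi\big(\tfrac12a^2+\tfrac12ab+\tfrac16b^2\big)+O(|a|^3+|b|^3).\tag{3.4}$$

Let $y=\sqrt\lambda\,\Psi_a(b)$, with $y=0$ where this is undefined. Consider the region where $\sqrt\lambda|a|$ and $|y|$ are at most $C\sqrt N$, with $C$ large. By Lemma 2.2 and Bernstein's inequality, after removal of a mass $n^{-10}$ the law of $(a,y)$ is carried by this region. Its density there is the product of a function of $a$, the standard Gaussian density of $y$, and a factor $1+O(\sqrt{N/\lambda})$.

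Apply Markov's inequality to the removed mass. Outside a set of values of $a$ of probability $n^{-5}$, the conditional law of $y$ is within $Cn^{-5}$ in total variation of a law to which Lemma 3.2 applies, with $\eta=C\sqrt{N/\lambda}$. Using independent randomisation, we can thus construct $z_\alpha$ which is standard Gaussian given $a$ and satisfies

$$\mathbb P\big(|z_\alpha-y|>C\sqrt{N/\lambda}\big)\le Cn^{-5}.$$

Roots are treated in the same way, with $F=E$ and no variable $a$.

Condition on the restrictions of $S$ to all the $E_Q$ of one level. By (2.1), these determine the coarser restrictions. The Poisson configurations in the cubes of that level remain independent, and the law of each depends only on its own $a$. By induction on the level, the $z_\alpha$ are independent standard Gaussian vectors.

W.h.p. the above bounds hold at all nodes, and (3.4) gives

$$|\sqrt n(s-z)-q(s)|_*\le C\big(N^{3/2}(nh)^{-1/2}+\sqrt N\big)=o(N).$$

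On the same event, $|s|_\infty\le C\sqrt N$ and $|s-z|_\infty\le CN(nh)^{-1/2}=o(\sqrt N)$. By (3.2) we may replace $q(s)$ with $q(z)$. $\square$

### 3.3 A duality lemma

Near a node of high level, $f$ is almost constant. We describe the limiting situations. A *flat model* consists of two items:

- nested dyadic partitions of $\mathbb R^d$, indexed by $j\in\mathbb Z$, with the unit cube $o$ as a cube of level $0$;
- a number $b\in\{1,2,\dots,\infty\}$.

The partitions of negative level are integer translates of the usual ones, and we translate the kernels $K_{j,x}$ accordingly. The nodes are the cubes of level less than $b$. The spaces $F_\beta$ and the map $q$ are defined with Lebesgue measure, and (3.1)–(3.3) still hold. The *window* is $\{b-D\le j\le b\}$ when $b<\infty$. When $b=\infty$, it is empty if $D<\infty$ and equals $\mathbb Z$ if $D=\infty$. Let $\mathcal F$ be the set of finite sums of elements of the $F_\beta$.

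**Lemma 3.3.** *In a flat model, let $\zeta=\sum\zeta_\beta$ be a nonzero element of $L^2$, and let $\epsilon>0$. There is $a\in\mathcal F$ with $\langle a,\zeta\rangle=0$ such that, for all $x$ and all $j$ in the window,*

$$|\langle K_{j,x},q(\zeta)-a\rangle|\le\tfrac12\gamma_D|\zeta|^2+\epsilon .$$

*Proof.* The pairing with $q(\zeta)$ is understood as a sum over the nodes. Let $Tv(j,x)=\langle K_{j,x},v\rangle$, for $j$ in the window. In the Haar case we index by cubes instead of points $x$. The map $T$ sends $\mathcal F$ into the space $C_0$ of continuous functions vanishing at infinity. By (3.2) and (3.3), $Tq(\zeta)\in C_0$ as well.

By the Hahn–Banach theorem, the distance from $Tq(\zeta)$ to $T(\mathcal F\cap\zeta^\perp)$ equals $\int Tq(\zeta)\,d\mu$, for a signed measure $\mu$ of total variation at most $1$ that annihilates this subspace. The function $g=\int K_{j,x}\,d\mu(j,x)$ is bounded and tends to $0$ at infinity. For some real $t$, the function $g-t\zeta$ is orthogonal to $\mathcal F$. It is also orthogonal to $E_Q^+\ominus E_Q$ for all cubes $Q$ of level at least $b$.

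Dyadic step functions are dense, so $g-t\zeta$ agrees on every cube $Q$ with an element of $E_Q$. Its supremum on $Q$ is then at most $C$ times its root mean square on $Q$, which tends to $0$ as $Q$ grows. Thus $g=t\zeta$.

If $t=0$, the distance is $0$. Otherwise $\zeta$ is bounded and (3.1) telescopes, so that

$$\int Tq(\zeta)\,d\mu=\sum_\beta\langle g,q(\zeta)_\beta\rangle=\frac t6\int\zeta^3=\frac{|\zeta|^2}6\cdot\frac{\int g^3}{\int g^2}.$$

It remains to show that the last ratio is at most $3\gamma_D$. This ratio is invariant under translations and dilations of the variable. If the levels charged by $\mu$ are bounded below, then $g$ is a bounded $L^2$ limit of finite absolutely convex combinations of kernels from the window, and the claim follows.

Otherwise $D=\infty$. Let $\mu_j$ and $g_j$ be the parts of $\mu$ and $g$ at level $j$, and let $P_{-r}$ be the wavelet projection at level $-r$. Then

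$$g-P_{-r}g=\sum_{j>-r}(g_j-P_{-r}g_j).$$

The right side is a mixture of kernels of level at least $-r$, with total variation at most $1+C\sum_{j>-r}2^{-d(j+r)}\|\mu_j\|$. This bound tends to $1$ as $r\to\infty$. The left side stays bounded and tends to $g$ in $L^2$, so the previous case gives the claim. $\square$

### 3.4 Correction of the coupling

Fix $\epsilon\in(0,1/2)$. We construct a vector field $w$ on $\mathcal E$ such that $q(z)-w(z)$ obeys the required bound, while the flow of $w/\sqrt n$ almost preserves the Gaussian law.

**Step 1: finitely many patterns.** Consider the pairs formed by a flat model and a vector $\zeta$ with $|\zeta|\le2$ and $|\zeta_o|\ge\epsilon$. They form a compact space under local convergence of the models and of the coordinates of $\zeta$.

For each pair, take $a$ from Lemma 3.3. Choose a radius $\rho$ so large that:

- $a$ is supported in the ball of radius $\rho/2$ about $o$;
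- the part of $\zeta$ outside that ball has norm at most $\epsilon^2/10$;
- $(1+|a|_*)e^{-\kappa\rho/2}\le\epsilon$, with $\kappa$ as in (3.2) and (3.3).

Let $\tilde\zeta$ and $\tilde q$ be the restrictions of $\zeta$ and $q(\zeta)$ to the ball of radius $\rho$. By (3.2), $|q(\zeta)-\tilde q|_*\le C\epsilon$. The operator

$$Ax=\big(\langle\tilde\zeta,x\rangle a-\langle a,x\rangle\tilde\zeta\big)/|\tilde\zeta|^2$$

is antisymmetric, and $A\zeta=a$. Choose $\delta\le\epsilon^2/10$ such that $|Ax|_*\le\epsilon$ whenever $|x|\le2\delta$.

Attach to this pair the following neighbourhood. The other model has the same cubes and the same window in the ball of radius $10\rho$, and on that ball the other vector is at distance less than $\delta$ from $\zeta$. Finitely many of these neighbourhoods cover the space. We call the corresponding pairs *patterns*, and denote them by $\tau$.

**Step 2: placing the patterns.** Fix a box $U'$ that contains $H$ in its interior and is compactly contained in the interior of $U$. Call a node $\alpha$ *eligible* if $Q_\alpha\subset U'$ and $|Q_\alpha|\le n^{-\epsilon^2/4}$. Call it *large* if $|z_\alpha|\ge\epsilon\sqrt N$.

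For an eligible $\alpha$, map $Q_\alpha$ onto the unit cube and divide the measure $f(y)dy$ by $p_\alpha=\int_{Q_\alpha}f$. The new density tends to $1$ on bounded sets, uniformly in $\alpha$. Choose orthonormal bases of the nearby $F_\beta$ that converge uniformly to fixed bases of the corresponding flat model, in which $b=j_n-\mathrm{level}(\alpha)$. Use these bases to identify coordinates.

For a finitely supported vector $v$ of the flat model, let $v^\alpha\in\mathcal E$ have coordinates $p_\alpha^{-1/2}v$. By scaling, $|v^\alpha|_*\le C|v|_*$, and $\langle K_{j,x},v^\alpha\rangle$ differs by $o(1)$ from the corresponding flat pairing. Likewise, for $\zeta$ with fixed finite support, the actual $q(\zeta)$ differs on any fixed ball by $o(1)$ in $|\cdot|_*$ from the flat $q(\zeta)^\alpha$.

Let $\Omega$ be the event that $z$ has norm at most $2\sqrt N$ on every ball of radius $10\max_\tau\rho_\tau$, and that no node with $|Q_\alpha|>n^{-\epsilon^2/4}$ is large. Chi-square tail bounds give $\mathbb P(\Omega)\to1$. On $\Omega$, the distance from an ineligible large node to any $\alpha(j,x)$, $x\in H$, tends to infinity uniformly.

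Consider the pairs $(\alpha,\tau)$ for which $\alpha$ is eligible and the model at $\alpha$ agrees with that of $\tau$ as in Step 1. Given $z$, declare these pairs *active* independently. The activation probability is a fixed smooth function of $z/\sqrt N$ on the ball of radius $10\rho_\tau$ about $\alpha$. It equals $1$ within distance $\delta_\tau$ of $\zeta_\tau$, and $0$ beyond distance $2\delta_\tau$.

Order the pairs totally, giving priority to larger radii. *Select* an active pair $(\alpha,\tau)$ unless some active pair $(\alpha',\tau')$ of higher priority has $\mathrm{dist}(\alpha,\alpha')\le3\rho_{\tau'}$. Two selected centres are then more than three times the larger radius apart.

On $\Omega$, every eligible large node $\beta$ lies within distance $\rho_\tau/2$ of the centre of a selected pair $(\alpha,\tau)$. To see this, note that some pair centred at $\beta$ is active, by the covering in Step 1. As long as the current pair is not selected, pass to a pair $(\alpha',\tau')$ that excludes it. Inductively, $\beta$ is within $10\rho_{\tau'}$ of $\alpha'$. An active pair has no large node at a distance in $(\rho_{\tau'}/2,10\rho_{\tau'}]$, so $\beta$ is within $\rho_{\tau'}/2$ of $\alpha'$. The priority increases at each step, so the procedure stops.

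**Step 3: the vector field.** Let $\chi_{\alpha\tau}(z)$ be the conditional probability that $(\alpha,\tau)$ is selected. It is a smooth function of boundedly many coordinates of $z/\sqrt N$, with derivatives bounded in terms of $\epsilon$. Call the pair *rare* if

$$\tfrac12N|\zeta_\tau|^2>\log\frac1{n|Q_\alpha|^2}+\epsilon N,\tag{3.5}$$

and *common* otherwise. Define $w=\sum w_{\alpha\tau}$, where

$$w_{\alpha\tau}(z)=\begin{cases}\sqrt{N/p_\alpha}\,\big(\chi_{\alpha\tau}A_\tau z-A_\tau\nabla\chi_{\alpha\tau}\big)&\text{for a common pair},\\[2pt] N\chi_{\alpha\tau}\,\tilde q_\tau^{\,\alpha}&\text{for a rare pair}.\end{cases}$$

Here $A_\tau$ acts on the coordinates around $\alpha$. The supports have bounded overlap, so for all $z,z'$,

$$|w(z)|_*\le C_\epsilon N,\qquad |w(z)-w(z')|_*\le C_\epsilon\sqrt N\,|z-z'|_\infty.\tag{3.6}$$

We claim that on $\Omega$, for large $n$,

$$|\langle K_{j,x},q(z)-w(z)\rangle|\le\gamma_D\ell_{n,j}+C\epsilon N\qquad(j\in J_n,\ x\in H).\tag{3.7}$$

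The terms containing $\nabla\chi_{\alpha\tau}$ have total norm at most $C_\epsilon$ in $|\cdot|_*$. The rest of $w$ is an average over the selections, so it suffices to treat one selection.

Compare $q(z)$ with the sum of the $N\tilde q_\tau^{\,\alpha}$ over the selected pairs. Let $\beta$ be a node within distance $\kappa^{-1}\log(1/\epsilon)$ of $\alpha(j,x)$. If $\beta$ is within $\rho_\tau$ of a selected centre, then $m_\beta(z-\sqrt N\tilde\zeta_\tau)\le C\epsilon\sqrt N$. If not, Step 2 gives $m_\beta(z)\le C\epsilon\sqrt N$. In both cases (3.2) shows that the difference at $\beta$, weighted by $|Q_\beta|^{1/2}$, is at most $C\epsilon N$. At all other nodes it is at most $CN$. By (3.3), the difference contributes at most $C\epsilon N$ to (3.7).

For a selected common pair, $\sqrt{N/p_\alpha}\,A_\tau z$ is within $C\epsilon N$ of $Na_\tau^\alpha$ in $|\cdot|_*$, and these vectors have disjoint supports. The terms of the selected rare pairs cancel. We are left with

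$$\sum_{\text{selected, common}}N\big\langle K_{j,x},(\tilde q_\tau-a_\tau)^\alpha\big\rangle.$$

At most one selected centre lies within $3\rho_\tau/2$ of $\alpha(j,x)$. By (3.3) and the choice of the radii, all the others together contribute at most $C\epsilon N$. By Lemma 3.3, that one centre contributes at most $\frac12\gamma_DN|\zeta_\tau|^2+C\epsilon N$. Its level is within $C_\epsilon$ of $j$ and (3.5) fails for it. This proves (3.7).

**Step 4: the flow.** Write $\partial^*w=\langle w,z\rangle-\operatorname{div}w$ for the Gaussian divergence. By antisymmetry of $A_\tau$, we have $\partial^*w_{\alpha\tau}=0$ for every common pair.

For a rare pair, $\chi_{\alpha\tau}(z)\ne0$ forces half the squared norm of $z$ on the relevant ball to exceed $\log(1/(n|Q_\alpha|^2))+\epsilon N/2$. This has probability at most $N^{C_\epsilon}\,n|Q_\alpha|^2\,n^{-\epsilon/2}$. Apply the standard inequality $\mathbb E(\partial^*v)^2\le\mathbb E|v|^2+\mathbb E\|\nabla v\|_{HS}^2$ to the sum over the rare pairs. There are at most $C_\epsilon/h_j$ pairs at level $j$, so

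$$\frac1n\,\mathbb E(\partial^*w)^2\le N^{C_\epsilon}\sum_{j_0\le j\le j_n}\frac1{h_j}\cdot\frac1{nh_j}\cdot nh_j^2\,n^{-\epsilon/2}\longrightarrow0.\tag{3.8}$$

Let $T_t$ be the flow of $w/\sqrt n$, and put $z'=T_1z$. For a smooth compactly supported function $G$,

$$\frac d{dt}\mathbb E\,G(T_tz)=n^{-1/2}\,\mathbb E\langle\nabla(G\circ T_t),w\rangle=n^{-1/2}\,\mathbb E\big[G(T_tz)\,\partial^*w\big].$$

By (3.8), the law of $z'$ is at total variation distance $o(1)$ from the standard Gaussian law. So $z'$ agrees w.h.p. with an exactly Gaussian vector. We extend the latter to a white noise $W$.

By (3.6), $|T_tz-z|_\infty\le C_\epsilon N(nh)^{-1/2}=o(\sqrt N)$ for $t\le1$, and hence $|\sqrt n(z'-z)-w(z)|_*=o(N)$. Proposition 3.1 now gives

$$\big|\sqrt n(s-z')-(q(z)-w(z))\big|_*=o_P(N).$$

By (3.3) and (3.7), w.h.p. $|S(K_{j,x})-W(K_{j,x})|\le\gamma_D\ell_{n,j}+C\epsilon N$ for all $j\in J_n$ and $x\in H$. The root coordinates show that $S(1_U)-W(1_U)=O_P(N)$, so Lemma 2.1(b) applies. Letting $\epsilon$ tend to $0$ slowly with $n$ proves (i). $\square$

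## 4 Proof of Theorem 3

We measure space in units of $2^{-j_n}$. Constants may now depend on $c$.

### 4.1 The lower bound

Elements of $\Gamma_{v,a}$ and $\mathcal S_{v,a}$ have uniformly bounded $L^1$ norms on unit cubes, and for each element these norms tend to $0$ at infinity. So $P\Gamma_{v,a}$ and $P\mathcal S_{v,a}$ are bounded convex subsets of $C_0$, or of the analogous sequence space in the Haar case. In particular $\theta<\infty$.

The Hausdorff distance between two such sets is the largest difference of their support functions over the signed measures of total variation at most $1$. Finitely supported measures suffice, since they approximate in $\ell^1$ the coefficients of $\int K_{0,x}\,d\mu$ in the basis $\phi(\cdot-k)$. By Legendre duality,

$$\Theta(v)=\sup_{0<a\le1}\ \sup_{g\in\mathcal K_0}\Big|e_{v,a}(g)-\Big(2va\!\int g^2\Big)^{1/2}\Big|,\qquad e_{v,a}(g)=\inf_{t>0}\frac{a+v\int(e^{tg}-1-tg)}t.\tag{4.1}$$

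As $a\downarrow0$, the difference inside the modulus is $a\int g^3/(3\int g^2)+o(a)$. Since $\gamma_0>0$, we get $\theta>0$.

Fix $g\in\mathcal K_0$, $a<1$ and a point $x$ interior to $H$, and put $v=cf(x)$. Choose $\lfloor n^a\rfloor$ integer translates $g_k$ of $g$ with disjoint supports. Since $n^ah\to0$, they fit in a neighbourhood of $x$ that shrinks in the original units. By independence and Cramér's large deviation theorem, in probability,

$$\frac{\max_kS(g_k)}N\to e_{v,a}(g),\qquad\frac{\max_kW(g_k)}N\to\Big(2va\!\int g^2\Big)^{1/2}.$$

By Lemma 2.1(a), the same limits hold for the sample and the bridge. Under any coupling, the two maxima differ by at most $\Delta_{n,j_n}$. The lower bound follows from (4.1) and continuity in $(v,a)$.

### 4.2 The upper bound

The large fluctuations of the two processes are no longer close to each other, so the flow of Section 3 does not apply. We let each process have its own large fluctuations, and plant an imitation of each of them in the other process. We then show that a small displacement restores the exact marginal laws.

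**Step 1: discretisation.** Fix $\epsilon>0$. Split the unit cubes into *sites*, which are cubes of a small dyadic side $\delta$. Replacing each $\phi(\cdot-k)$ by its averages over the sites changes it uniformly by at most $C\delta$. By Bernstein's inequality and the Gaussian tail bound, w.h.p. this changes $S(K_{j_n,x})$ and $W(K_{j_n,x})$ by at most $C\delta N$, uniformly on $H$. We fix $\delta$ so that all errors $C\delta$ are at most $\epsilon$. It remains to couple the Poisson counts and the Gaussian masses of the sites that meet the supports of these kernels.

Such a site has mean count $(m+o(1))N$, where $m=v\delta^d$ and $v=cf(x)$ for a nearby $x\in H$. For real $t$, let $\beta_m(t)$ solve $m\psi(\beta)=t^2/2$, with $\beta-1$ of the sign of $t$. Put $\beta_m(t)=0$ when $t<-\sqrt{2m}$. By Cramér's theorem, the quantiles of order $1-\overline\Phi(t\sqrt N)$ of the centred count and of the Gaussian mass are

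$$Nm(\beta_m(t)-1)+o(N)\qquad\text{and}\qquad N\sqrt m\,t+o(N),\tag{4.2}$$

uniformly for bounded $t$.

Fix a small $\eta$ with $1/\eta$ an integer, and let $\mathbb A=\eta\mathbb Z\cap[-2,2]$. A *configuration* assigns a letter $\zeta_i\in\mathbb A$ to each site $i$. Its *cost* is $\frac12\sum\zeta_i^2$. For configurations $\zeta,\zeta'$, let $y,y'$ be the step functions with values $v(\beta_m(\zeta_i)-1)$ and $\delta^{-d}\sqrt m\,\zeta'_i$. Say that $(\zeta,\zeta')$ is *matched* at $v$ if $\sup|P(y-y')|\le\theta+3\epsilon$.

If $\eta$ is small enough, then for every $v\in cf(H)$ each configuration of cost $a\le1$ can be matched, in either position, with a finitely supported *partner* of cost at most $a$. Indeed, its step function lies in $\Gamma_{v,a}$ or in $\mathcal S_{v,a}$. Choose an element of the other set whose projection is within $\theta+\epsilon$. Average it over the sites; by Jensen's inequality it stays in that set, and its projection moves by at most $C\delta$. Convert it into values $\zeta_i$ or $\zeta_i'$, and round these towards $0$ in $\mathbb A$. Rounding does not increase the cost, leaves a finite support, and moves the projection by at most $\epsilon$.

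We use a fine finite net of values $v\in cf(H)$. For these values we fix partners once and for all, compatibly with integer translations. A configuration of cost greater than $1$ is given the partner $0$.

**Step 2: a local rule.** Let $L=44/\eta^2$ and $d_1=0$. Given $d_k$, choose $\rho_k$ larger than the preceding radii and than the diameter of the kernel supports. Choose it also so large that every configuration with support of diameter at most $d_k$ has all its partners supported within distance $\rho_k$ of that support. Put $d_{k+1}=2d_k+3\rho_k$.

Given two configurations $(Y,Y')$, call a site *occupied* if one of its two letters is nonzero. An *island* is a set of $k\le L$ occupied sites, of diameter at most $d_k$, with no other occupied site within distance $d_k+3\rho_k$.

If two islands have sizes $k'\le k$ and are within distance $3\rho_k$, then the first is contained in the second. So distinct maximal islands are more than three times the larger radius apart. An occupied site lies in an island provided that at most $L$ sites are occupied within distance $d_{L+1}$ of it. To find that island, start from the site and add offending sites one at a time.

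Define output configurations $(\xi,\xi')$ by treating each maximal island as follows, with the net value $v$ appropriate to the nearest point of $H$:

- if $Y'$ vanishes on the island, copy $Y$ on the island into $\xi$ and put its partner into $\xi'$;
- if $Y$ vanishes on the island, do the same with the roles exchanged;
- otherwise output nothing.

All remaining output letters are $0$. Different maximal islands have disjoint outputs. The rule has a finite range $r$: an output letter depends only on the inputs within distance $r$, and is $0$ if these vanish. For inputs of total cost at most $22$ there are at most $L$ occupied sites, and so

$$\mathrm{cost}(\xi)\le\mathrm{cost}(Y)+\mathrm{cost}(Y'),\qquad \xi=Y\ \text{ when }Y'=0.\tag{4.3}$$

The symmetric statements hold for $\xi'$.

Now let all the letters $Y_i,Y_i'$ be independent, with $\mathbb P(Y_i=t)=\mathbb P(Y_i'=t)$ proportional to $n^{-t^2/2}$. Costs take values in a discrete set, and at most $Cn$ sites are relevant. So w.h.p. no relevant island has cost greater than $1$. On that event, the support of each relevant kernel meets the output of at most one island, and that output is matched.

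**Step 3: the law of the output.** Order the relevant sites, and let $\mathcal G_i$ be generated by the letters of $\xi$ that precede $i$. We claim that, outside an event of probability $O(n^{-10})$,

$$\mathbb P(\xi_i=t\mid\mathcal G_i)\asymp n^{-t^2/2}\qquad(t\in\mathbb A).\tag{4.4}$$

In this step constants may depend on all the parameters fixed above.

Let $\Omega_i$ be the event that the inputs have total cost at most $20$ within distance $4r(L+3)$ of $i$. Then $\mathbb P(\Omega_i^c)\le Cn^{-20}$. On $\Omega_i$, the pigeonhole principle gives an unoccupied annulus of width $4r$ about $i$ inside this ball. The output is then the sum of the outputs of the inner and outer inputs.

Suppose that $\Omega_i$ holds and $\xi_i=t$, and let $t'\in\mathbb A$. Take the first output of the inner input, and change its letter at $i$ to $t'$. Call the result $\zeta$, and replace the inner input by $(\zeta,0)$. The new inner input has cost at most $22$ and is more than $2r$ away from the outer input. By (4.3), the new output $\xi$ has letter $t'$ at $i$ and is unchanged elsewhere. Again by (4.3), the cost of the input has increased by at most $(t'^2-t^2)/2$.

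This operation affects only a bounded set of sites, so it is boundedly many-to-one. Therefore

$$n^{t^2/2}\,\mathbb P(\xi_i=t,\ \Omega_i\mid\mathcal G_i)\le C\,n^{t'^2/2}\,\mathbb P(\xi_i=t'\mid\mathcal G_i).$$

Outside an event of probability $Cn^{-10}$, we have $\mathbb P(\Omega_i^c\mid\mathcal G_i)\le n^{-10}$. Taking $t'=0$ then gives the upper bound in (4.4), and summing over $t$ gives the lower bound. The same argument applies to $\xi'$, with its own filtration.

**Step 4: exact marginals.** Let $V_i$ be the randomised conditional distribution transform of $\xi_i$ given $\mathcal G_i$. The $V_i$ are exactly i.i.d. uniform. Write $V_i=1-\overline\Phi(t_i\sqrt N)$. W.h.p. no letter $\pm2$ occurs and (4.4) holds at all relevant sites. In that case $|t_i-\xi_i|\le\eta+o(1)$ for all $i$. Define $V_i'$ from $\xi'$ in the same way.

Take the Poisson counts of the sites to be the quantiles of order $V_i$, and the Gaussian masses to be the quantiles of order $V_i'$. Complete $\Pi$ and $W$ according to their conditional laws. If $\eta$ and the mesh of the net are small enough, then (4.2) and Step 2 give, w.h.p.,

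$$\sup_{x\in H}|S(K_{j_n,x})-W(K_{j_n,x})|\le(\theta+C\epsilon)N,$$

where $C$ does not depend on $\epsilon$.

Finally, add independent points to $\Pi$, or delete points at random, to obtain a sample of size $n$. This involves $O_P(\sqrt n)$ points, and w.h.p. boundedly many in each cube of level $j_n$ in $U$. Put $\sqrt nB(g)=W(g)-W(1)\int gf$. This changes $W(K_{j_n,x})$ by $O_P(\sqrt n\,h)=o_P(1)$, uniformly on $H$. Letting $\epsilon$ tend to $0$ slowly completes the proof. $\square$
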